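# Over-Relaxed Explicit AOR Methods for the Extremal Solutions of Semilinear Elliptic Boundary Value Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**—The parallel multisplitting explicit AOR method is known to converge from a lower (upper) solution to the minimal (maximal) solution of a semilinear elliptic difference system when its parameters $r,\omega$ do not exceed one. We prove the same conclusion for $0\le r\le 2-C_0h$ and $0<\omega\le(2+3r)/4$, where $h$ is the mesh size, although the iterates need no longer be monotone. For $r=\omega=2-C_0h$, a block of $O(h^{-1})$ sweeps matches one step of the implicit monotone iteration, up to a constant factor in the error and an initial transient. The result covers self-adjoint, uniformly elliptic $(2n+1)$-point schemes on a cube in any dimension, with mixed boundary conditions, any numbering of the mesh and any Lipschitz nonlinearity. No uniqueness or nondegeneracy is assumed. The subdomains must be closed under the numbering, and the initial vector must satisfy a nonconcentration condition, whose constant enters $C_0$. The order of the margin $C_0h$ is sharp.

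**Keywords**—Semilinear elliptic boundary value problem, Over-relaxation, Multisplitting, Minimal and maximal solutions, Invariant cone.

## 1. INTRODUCTION

A semilinear elliptic problem may have many solutions, and one wants to know which of them a numerical method computes. Consider

$$-\sum_{i=1}^n\frac{\partial}{\partial x_i}\Big(a_i(x)\frac{\partial u}{\partial x_i}\Big)=f(x,u)\ \text{ in }\Omega=(0,1)^n,\qquad \alpha\frac{\partial u}{\partial\nu}+\beta u=g\ \text{ on }\partial\Omega, \tag{1.1}$$

where $\Lambda^{-1}\le a_i\le\Lambda$, $\alpha(x),\beta(x)\ge0$ and $\alpha+\beta>0$. Let $1/h$ be an integer and $\Omega_h=h\mathbf Z^n\cap\Omega$. We use the usual $(2n+1)$-point scheme, eliminate the boundary values by one-sided differences, and scale each row to have diagonal entry $h^{-2}$. This gives

$$AU=F(U)+G,\qquad (AU)_x=\frac1{h^2d_x}\Big[\sum_{y\sim x}a_{xy}(U_x-U_y)+b_xU_x\Big]. \tag{1.2}$$

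Here $y$ runs over the neighbours of $x$ in $\Omega_h$, $d_x=b_x+\sum_{y\sim x}a_{xy}$, and $F(U)_x=F_x(U_x)$. Our hypotheses are

$$\Lambda^{-1}\le a_{xy}=a_{yx}\le\Lambda,\qquad 0\le b_x\le n\Lambda,\qquad |F_x(t)-F_x(t')|\le L|t-t'|\quad(t,t'\in\mathbf R), \tag{1.3}$$

with $b_x=0$ unless $x$ is adjacent to $\partial\Omega$. A nonlinearity that is Lipschitz only between a lower and an upper solution is extended by constants.

Building on the multisplitting methods of [1,2], Wang [3] introduced an explicit AOR method for (1.2). For $r\in[0,1]$ and $\omega\in(0,1]$ he proved monotone convergence from ordered lower and upper solutions to the minimal and maximal solutions between them. The classical monotone relaxation theory [4] and later work such as [5] also use under-relaxation. This has a serious cost.

(i) The convergence factor is $1-O(h^2)$ even for the Poisson equation. The factor $1-ch$ of Young and Kahan [6,7] requires $\omega=2-O(h)$.

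(ii) The computations in [3] already improve when $r$ or $\omega$ exceeds one. But the iteration then ceases to preserve order, and it might pass the extremal solution and converge to another.

Convergence theorems for nonlinear SOR with $\omega>1$, such as [8–10], concern convex problems with a unique solution. Implicit iterations that allow nonmonotone $f$, studied recently in [11], solve a linear elliptic system in every step. We know of no published theorem which identifies the limit for $\omega$ near 2 when the solution is not unique.

This paper shows that the extremal solutions are still selected up to $r=\omega=2-C_0h$. We assume that the multisplitting is closed (Section 2) and that the initial vector is regular (Definition 3.1). The main idea is that a block of sweeps preserves a different partial order, whose cone allows a small negative part. In such an order the iterates lie between the implicit monotone iterates and the extremal solution.

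Several ingredients have precedents. Garabedian [12] interpreted SOR as a damped hyperbolic equation. The telegraph equation on a torus has a maximum principle up to dimension three, but not in dimension four [13]. We use instead the parabolic limit of strong damping, as studied for differential equations in [14]. The idea that strict order preservation can survive a singular perturbation appears in [15]. Lemmas 3.1 and 3.2 are mesh-uniform forms of intrinsic ultracontractivity [16], proved by a level set argument in the spirit of [17].

Section 2 describes the method. Section 3 proves its convergence and gives the rate. Section 4 recovers componentwise two-sided bounds. Section 5 contains applications and two counterexamples.

## 2. THE OVER-RELAXED EXPLICIT AOR METHOD

Fix $M\ge L+1$ and put

$$B=A+MI,\qquad H(U)=MU+F(U)+G,\qquad TU=B^{-1}H(U).$$

Then $B^{-1}$ has positive entries, and for any $U,V$,

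$$H(V)-H(U)=Q(V-U)\quad\text{with } Q \text{ diagonal},\quad I\le Q\le 2MI. \tag{2.1}$$

The iteration $U\mapsto TU$ is the *implicit monotone iteration*. The matrix $B$ is self-adjoint for $\langle u,v\rangle=h^n\sum_xd_xu_xv_x$. We write $\|v\|^2=\langle v,v\rangle$ and $\|v\|_B^2=\langle Bv,v\rangle$, so that

$$\|v\|^2\le\|v\|_B^2\le(2h^{-2}+M)\|v\|^2. \tag{2.2}$$

Number the mesh points in any way. Write $B=D-\mathcal L-\mathcal L^*$, where $D=(h^{-2}+M)I$, $\mathcal L$ is strictly lower triangular and $*$ denotes the adjoint. Let the sets $S_i$ cover $\Omega_h$. Let $E_i\ge0$ be diagonal matrices supported in $S_i$ with $\sum E_i=I$, and let $\mathcal L_i$ consist of the entries of $\mathcal L$ in $S_i\times S_i$. With these splittings the method of [3] reads as follows.

METHOD. Given $U^0$, compute for $m=0,1,\dots$

$$U^{m+1}=U^m+\omega\sum_iE_i(D-r\mathcal L_i)^{-1}\big(F(U^m)+G-AU^m\big). \tag{2.3}$$

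We call the multisplitting *closed* if each $S_i$ contains all earlier-numbered neighbours of its points. With the red-black numbering, any partition becomes closed after one layer of red points is added to each part. For a closed multisplitting, $E_i(D-r\mathcal L_i)^{-1}=E_i(D-r\mathcal L)^{-1}$. With $\Delta U^m=U^{m+1}-U^m$, the method becomes

$$P\Delta U^m+BU^m=H(U^m),\qquad P=\omega^{-1}(D-r\mathcal L)=\tau I+\kappa(B+\Sigma), \tag{2.4}$$

where

$$\tau=\frac{2-r}{2\omega}(h^{-2}+M),\qquad \kappa=\frac r{2\omega},\qquad \Sigma=\mathcal L^*-\mathcal L.$$

Note that $P^*$ is the matrix $P$ of the reversed numbering. We consider the parameters

$$0\le r\le2-C_0h,\qquad 0<\omega\le\frac{2+3r}4, \tag{2.5}$$

which include SOR, $r=\omega$. Put $\varepsilon=h/(2-r)\le1/C_0$. From (2.2) and (2.5),

$$\frac{1+\kappa}{h\tau}\le6\varepsilon,\qquad 2\langle Pv,v\rangle-\|v\|_B^2=2\tau\|v\|^2+(2\kappa-1)\|v\|_B^2\ge\tau\|v\|^2. \tag{2.6}$$

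In particular, a large $C_0$ forces $h$ to be small and $\tau$ to be large.

Let $\sum_{y<x}$ denote the sum over all neighbouring pairs in which $y$ precedes $x$. Define $\chi(u,v)=h^{n-2}\sum_{y<x}a_{xy}u_x(v_y-v_x)$. Then

$$\langle\Sigma u,v\rangle=h^{n-2}\sum_{y<x}a_{xy}(u_xv_y-u_yv_x)=\chi(u,v)-\chi(v,u),\qquad |\chi(u,v)|\le h^{-1}\|u\|\,\|v\|_B, \tag{2.7}$$

where the bound follows from the Cauchy–Schwarz inequality.

## 3. THE CONVERGENCE OF THE METHOD

Let $\underline U\le\overline U$ be lower and upper solutions, that is, $A\underline U\le F(\underline U)+G$ and $A\overline U\ge F(\overline U)+G$. The map $T$ is continuous and order preserving. Hence $T^j\underline U$ increases to the minimal solution $\underline U^*$ between $\underline U$ and $\overline U$, and $T^j\overline U$ decreases to the maximal solution $\overline U^*$.

Let $\lambda$ be the smallest eigenvalue of $B$ and $\phi>0$ its eigenvector with $\|\phi\|=1$. Put $\ell(v)=\langle v,\phi\rangle$.

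DEFINITION 3.1. *Let $U$ be a lower or upper solution and $Z=|TU-U|$. We call $U$ $\Gamma$-regular if $\|Z\|\le\Gamma\ell(Z)$, and strongly $\Gamma$-regular if $\|Z\|_B\le\Gamma\ell(Z)$.*

Regularity means that the first correction is not concentrated on a small set. Section 5 verifies it, with $\Gamma$ independent of $h$, for the usual initial vectors.

THEOREM 3.1. *Let (1.3) hold, let the multisplitting be closed, and let $\underline U$ be $\Gamma$-regular. There are constants $C_0,t_*,C$, depending only on $n,\Lambda,M,\Gamma$, with the following property. If (2.5) holds, then the sequence (2.3) with $U^0=\underline U$ converges to $\underline U^*$. Moreover, with $k=2\lceil t_*\tau\rceil$ and $j=\lfloor m/k\rfloor$,*

$$\|\underline U^*-U^m\|_B\le C\,(1+2^{-j}h^{-1})\,\|\underline U^*-T^j\underline U\|. \tag{3.1}$$

*The term $2^{-j}h^{-1}$ can be omitted if $\underline U$ is strongly $\Gamma$-regular. The corresponding statements hold for $\overline U$ and $\overline U^*$. For $r=\omega=2-C_0h$ we have $k=O(h^{-1})$ as $h\to0$.*

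Below, $c$ and $C$ denote positive constants depending only on $n,\Lambda,M,\Gamma$. The constant $C_0$ is chosen last. The first three lemmas do not involve $\Gamma$.

LEMMA 3.1. *We have $1\le\lambda\le C$ and $\phi_x\ge c\,\mathrm{dist}(x,\partial\Omega)^C$. There are $c_1\in(0,1]$ and an integer $s\le C$ such that*

$$B^{-1}g\ge c_1\ell(g)\phi,\qquad B^{-s}g\le C\ell(g)\phi\qquad\text{for all } g\ge0. \tag{3.2}$$

PROOF. Let $|\cdot|_p$ be the $L^p$ norm for the weights $h^nd_x$. We use two standard estimates.

(a) Nash's inequality on a discrete box [18] gives $|e^{-tA}g|_\infty\le C(1+t^{-n/2})|g|_1$. By interpolation and integration in $t$,

$$|B^{-1}g|_q\le C|g|_p\qquad\text{if } 0\le1/p-1/q\le1/n.$$

(b) Consider a cube of half-side $\rho\ge h$ centred at a mesh point. Suppose that its fourfold enlargement lies in $\Omega$ and avoids the outer mesh layer. The heat kernel of $A$, killed outside the larger cube, is at least $c\rho^{-n}$ on the smaller cube at time $\rho^2$; see [19,20]. If $u\ge0$ and $Bu\ge0$, then $u\ge e^{-tB}u$. So the mean of $u$ over the smaller cube is at most $C$ times its minimum there.

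Let $W$ be the set of mesh points in a central cube of half-side $1/16$, and put $e=B^{-1}\mathbf 1_W$. Then $0<e\le1$. Take a fixed smooth cutoff $\zeta$, equal to one on $W$ and compactly supported in $\Omega$. Its Rayleigh quotient shows that $\lambda\le C$, and

$$\langle e,\mathbf 1_W\rangle\ge\langle\mathbf 1_W,\zeta\rangle^2/\|\zeta\|_B^2\ge c.$$

By (b), $e\ge c$ on $W$. Join a point $x$ to $W$ by $O(1+|\log\mathrm{dist}(x,\partial\Omega)|)$ cubes as in (b), each overlapping the next in a fixed proportion. In the last few mesh layers use the inequality $e_x\ge ce_y$ for neighbours, which follows from $Be\ge0$. We obtain $e_x\ge c\,\mathrm{dist}(x,\partial\Omega)^p$ for a fixed $p\ge1$.

For $g\ge0$ and $u=B^{-1}g$, estimate (b) gives $\langle g,e\rangle=\langle u,\mathbf 1_W\rangle\le C\min_Wu$. The maximum principle outside $W$ gives $u\ge(\min_Wu)e$. Hence

$$B^{-1}g\ge c\langle g,e\rangle e. \tag{3.3}$$

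The level set $W_j=\{2^{-j-1}<e\le2^{-j}\}$ has measure at most $C2^{-j/p}$. Put $\delta=1/(2np)$. By (a), $B^{-1}\mathbf 1_{W_j}\le C2^{-2\delta j}$. The maximum principle outside $W_j$ improves this to

$$B^{-1}\mathbf 1_{W_j}\le C2^{-2\delta j}\min\{1,2^{j+1}e\}\le C2^{-2\delta j}(2^{j+1}e)^{\sigma'},\qquad0\le\sigma'\le1.$$

Let $0\le\sigma\le1$ and $\sigma'=\min\{1,\sigma+\delta\}$. Multiplying by $2^{-j\sigma}$ and summing over $j\ge0$ gives $B^{-1}(e^\sigma)\le Ce^{\sigma'}$, the powers being taken componentwise. Thus $B^{-q}\mathbf 1\le Ce$ for $q=\lceil1/\delta\rceil$. By self-adjointness, $|B^{-q}g|_1\le C\langle g,e\rangle$. Apply (a) $n$ times and then $B^{-q}$ once more. With $s=n+2q$,

$$B^{-s}g\le C\langle g,e\rangle e. \tag{3.4}$$

Finally take $g=\phi$ in (3.3) and (3.4). Since $c\le\|e\|\le C$, we get $ce\le\phi\le Ce$, and the lemma follows. ∎

We shall compare $P$ with $P_0=\tau I+B$. Put $J=\tau P_0^{-1}\ge0$ and $\mu=(1+\lambda/\tau)^{-1}$, so that $J\phi=\mu\phi$.

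LEMMA 3.2. *There is a constant $t_*\ge1$ such that, for $m\ge t_*\tau$ and $g\ge0$,*

$$\tfrac12\mu^m\ell(g)\phi\le J^mg\le\tfrac32\mu^m\ell(g)\phi,\qquad\mu^m\le\frac{c_1}{12\lambda}. \tag{3.5}$$

PROOF. The map $g\mapsto B^{-1}g-c_1\ell(g)\phi$ is nonnegative and has the positive eigenvector $\phi$. Its spectral radius is therefore $\lambda^{-1}-c_1$. It follows that all other eigenvalues $\nu$ of $B$ satisfy $\nu\ge\lambda+c_1$.

Let $Xg=J^mg-\mu^m\ell(g)\phi$ and write $X=B^{-s}(B^{2s}X)B^{-s}$. By (3.2), $\|B^{-s}g\|\le C\ell(g)$, and $|B^{-s}v|\le C\|v\|\phi$ for every $v$. Hence

$$|Xg|\le C\mu^m\ell(g)\phi\,\sup_{\nu\ge\lambda+c_1}\nu^{2s}\Big(1+\frac{\nu-\lambda}{\tau+\lambda}\Big)^{-m}.$$

By Bernoulli's inequality, the last factor is at most $(1+\nu-\lambda)^{-m/(\tau+\lambda)}$. So the supremum tends to zero as $m/\tau\to\infty$, uniformly in $\tau\ge1$. Also $\mu^m\le2^{-m/\tau}$. ∎

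Fix this $t_*$ and let $k=2\lceil t_*\tau\rceil$. Then $k\le C\tau$ and $\mu^k\ge c$. Given diagonal matrices $0\le Q_m\le2MI$ and vectors $f^m$, consider for $0\le m<k$ the recursions

$$P\Delta w^m+Bw^m=Q_mw^m+f^m,\qquad P_0\Delta u^m+Bu^m=Q_mu^m+f^m,\qquad u^0=w^0. \tag{3.6}$$

The second one is $u^{m+1}=J\big(u^m+\tau^{-1}(Q_mu^m+f^m)\big)$, which preserves positivity. When all $f^m=0$, we write $w^k=\Psi w^0$ and $u^k=\Pi u^0$.

LEMMA 3.3. *Let $N=\|w^0\|_B+\max_m\|f^m\|$ and $\eta=(\log(1/\varepsilon))^{-1/2}$. Then*

$$\max_{m\le k}\big(\|w^m\|_B+\|u^m\|_B\big)\le CN,\qquad\|w^k-u^k\|_B\le C\eta N.$$

PROOF. We may take $N=1$. The second inequality in (2.6) also holds for $P_0$. So if $X\in\{P,P_0\}$ and $X\Delta v^m+Bv^m=g^m$, then

$$\|v^{m+1}\|_B^2-\|v^m\|_B^2\le2\langle g^m,\Delta v^m\rangle-\tau\|\Delta v^m\|^2\le\frac2\tau\|g^m\|^2-\frac\tau2\|\Delta v^m\|^2. \tag{3.7}$$

Gronwall's inequality gives the first assertion, and also $\tau\sum_m(\|\Delta w^m\|^2+\|\Delta u^m\|^2)\le C$. Since $k\le C\tau$ and $Bu^{m+1}=Q_mu^m+f^m-\tau\Delta u^m$, we deduce

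$$\sum_{m<k}\big(\|\Delta w^m\|+\|\Delta u^m\|\big)\le C,\qquad\frac1\tau\sum_{m=1}^k\|Bu^m\|^2\le C. \tag{3.8}$$

The difference $\xi^m=w^m-u^m$ satisfies $\xi^0=0$ and

$$\tau\Delta\xi^m+B\xi^{m+1}=Q_m\xi^m-\big[(\kappa-1)B+\kappa\Sigma\big]\Delta w^m.$$

Take the inner product with $\xi^{m+1}$ and sum over $m<i$. By (2.2) and (2.7), the terms $\langle B\Delta w^m,\xi^{m+1}\rangle$ and $\chi(\Delta w^m,\xi^{m+1})$ are bounded by $Ch^{-1}\|\Delta w^m\|$. The remaining part of $\Sigma$ is summed by parts:

$$\sum_{m<i}\chi(\xi^{m+1},\Delta w^m)=\chi(\xi^i,w^i)-\sum_{m<i}\chi(\Delta\xi^m,w^m).$$

By (2.7) and (3.8), this is $O(h^{-1})$. The bracketed term therefore contributes at most $C(1+\kappa)/h\le C\varepsilon\tau$. Thus

$$\frac12\|\xi^i\|^2+\frac1\tau\sum_{m=1}^i\|\xi^m\|_B^2\le C\varepsilon+\frac{2M}\tau\sum_{m<i}\|\xi^m\|\,\|\xi^{m+1}\|_B.$$

Young's and Gronwall's inequalities give $\tau^{-1}\sum_{m=1}^k\|\xi^m\|_B^2\le C\varepsilon$.

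It remains to pass from this average to the last index. For $1\le m\le k$ put

$$\rho_m=1+\|Bu^m\|^2+\varepsilon^{-1}\|\xi^m\|_B^2,\qquad t_m=\varepsilon+(k-m)/\tau.$$

Then $\tau^{-1}\sum\rho_m\le C$, whereas $\tau^{-1}\sum t_m^{-1}\ge\int_0^1(\varepsilon+t)^{-1}dt\ge\eta^{-2}$. Hence $t_i\rho_i\le C\eta^2$ for some $i$.

Apply (3.7) for $i\le m<k$ to $v^m=w^m-u^i$ and to $v^m=u^m-u^i$. In both cases $\|v^i\|_B^2\le\varepsilon\rho_i$ and $\|g^m\|^2\le C\rho_i$. Therefore $\|w^k-u^i\|_B^2+\|u^k-u^i\|_B^2\le Ct_i\rho_i\le C\eta^2$. ∎

We now introduce the new orders. Let $v^+$ and $v^-$ be the positive and negative parts of $v$. For $0<\theta\le1$ and $\Theta\ge2(\sqrt\lambda+1)$, define the closed convex cones

$$\mathcal C=\{v:\ \|v^-\|\le\theta\ell(v),\ \|v\|_B\le\Theta\ell(v)\},\qquad\mathcal D=\{w:\ \langle Pw,v\rangle\ge0\ \text{ for all }v\in\mathcal C\}.$$

In what follows we first take $\theta$ small and $\Theta$ large. We then take $C_0$ so large that $\varepsilon\le\eta$ and $\eta\Theta/\theta$ is small. Until the proof of Theorem 3.1, the constants $c,C$ do not depend on $\theta,\Theta$. Let $\mathcal A$ denote the map given by $k$ sweeps of (2.4).

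THEOREM 3.2. *With these choices, $V-U\in\mathcal C$ implies $\mathcal AV-\mathcal AU\in\mathcal C$. The same holds for $\mathcal D$.*

PROOF. By (2.1), $\mathcal AV-\mathcal AU=\Psi(V-U)$ for suitable $Q_m$. It suffices to show that every $\Psi$ maps each cone into itself.

Let $v\in\mathcal C$ with $\ell(v)=1$. Then $1\le\ell(v^+)\le2$ and $\ell(v^-)\le\theta$. Take $u^0=v$ and $f^m=0$ in (3.6). The matrix taking $u^0$ to $u^m$ lies entrywise between $J^m$ and $(1+2M/\tau)^mJ^m\le CJ^m$. Apply (3.5) to $v^+$ and $v^-$. For small $\theta$ we get

$$\Pi v\ge c\phi,\qquad\|u^m\|\le C\quad(k/2\le m\le k).$$

Testing the recursion for $u^m$ with $u^{m+1}$ gives $\sum_{k/2<m\le k}\|u^m\|_B^2\le C\tau$. So $\|u^m\|_B\le C$ for one such $m$, and (3.7) yields $\|\Pi v\|_B\le C$. By Lemma 3.3, $\|\Psi v-\Pi v\|_B\le C\eta\Theta$. Consequently

$$\ell(\Psi v)\ge c-C\eta\Theta,\qquad\|(\Psi v)^-\|\le C\eta\Theta,\qquad\|\Psi v\|_B\le C+C\eta\Theta.$$

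By the choice of $\Theta$ and $C_0$, we have $\Psi v\in\mathcal C$.

Next, $\Psi$ is the product of the factors $I-P^{-1}(B-Q_m)$. Let $\Psi'$ and $\Pi'$ be the maps obtained by reversing both the numbering of the mesh and the order of the $Q_m$. Taking adjoints factor by factor gives

$$\langle P\Psi w,v\rangle=\langle Pw,\Psi'v\rangle,\qquad\langle P_0\Pi w,v\rangle=\langle P_0w,\Pi'v\rangle. \tag{3.9}$$

The first part of the proof applies to $\Psi'$, so $\Psi'\mathcal C\subset\mathcal C$. Hence $\Psi\mathcal D\subset\mathcal D$. ∎

The next two lemmas show that one block of sweeps advances at least as far as one implicit step. Put $V_j=T^j\underline U$ and $Z_j=V_{j+1}-V_j$. If $Z_0=0$, then $\underline U$ is a solution and there is nothing to prove. We assume otherwise.

LEMMA 3.4. *Let $\underline U$ be $\Gamma$-regular. For all $j\ge0$ we have $BZ_j\ge0$ and*

$$Z_j\ge c_1\ell(Z_j)\phi>0,\qquad\ell(Z_{j+1})\ge\lambda^{-1}\ell(Z_j),\qquad\|Z_j\|\le C\ell(Z_j),\qquad\|Z_{j+1}\|_B\le C\ell(Z_{j+1}). \tag{3.10}$$

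*Moreover, for every $v$,*

$$\big|\tau^{-1}\langle PZ_j,v\rangle-\langle Z_j,v\rangle\big|\le C\varepsilon\|Z_j\|\,\|v\|_B. \tag{3.11}$$

PROOF. Since $\underline U$ is a lower solution, $BZ_0\ge0$. By (2.1), $Z_j\le BZ_{j+1}\le2MZ_j$. Together with (3.2), this gives the first two inequalities in (3.10), and also $\|Z_{j+1}\|_B\le2M\|Z_j\|$. For $j<s$, the third inequality now follows from regularity. For $j\ge s$ it follows from $Z_j\le(2M)^sB^{-s}Z_{j-s}\le C\ell(Z_{j-s})\phi$. The fourth is a consequence of the third.

For $Z=Z_j$, direct expansion gives the ground state identity

$$\|v\|_B^2=h^{n-2}\sum_{y<x}a_{xy}\frac{(Z_xv_y-Z_yv_x)^2}{Z_xZ_y}+\langle BZ,v^2/Z\rangle.$$

The last term is nonnegative. By (2.7) and the Cauchy–Schwarz inequality, $|\langle\Sigma Z,v\rangle|\le h^{-1}\|Z\|\|v\|_B$. Also $|\langle BZ,v\rangle|\le Ch^{-1}\|Z\|\|v\|_B$ by (2.2). Now (2.6) gives (3.11). ∎

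LEMMA 3.5. *If $\underline U$ is $\Gamma$-regular, then $Z_j$ and $\mathcal AV_j-V_{j+1}$ belong to $\mathcal D$ for all $j$. If $\underline U$ is strongly $\Gamma$-regular, they also belong to $\mathcal C$.*

PROOF. Write $Z=Z_j$. Start the method at $V_j$ and subtract $V_{j+1}$ from the iterates. Since $BV_{j+1}=H(V_j)$, the resulting sequence $w^m$ solves (3.6) with

$$w^0=-Z,\qquad f^m=Q_mZ,\qquad Q_m\ge I,\qquad w^k=\mathcal AV_j-V_{j+1}.$$

Let $u^m$ be the companion sequence in (3.6), and put $p^m=u^m+Z$. Then $p^0=0$ and $p^{m+1}=J\big(p^m+\tau^{-1}(Q_mp^m+BZ)\big)$, so $p^m\ge0$. Furthermore

$$u^m=-J^mZ+\tau^{-1}\sum_{i<m}J^{m-i}Q_ip^i.$$

By (3.5) and (3.10), $p^m\ge Z-J^mZ\ge\frac12c_1\ell(Z)\phi$ for $m\ge k/2$. Insert this bound in the formula for $u^k$ and use $\tau^{-1}\sum_{i=1}^{k/2}\mu^i=(1-\mu^{k/2})/\lambda$. We obtain

$$u^k\ge\Big(\frac{c_1(1-\mu^{k/2})}{2\lambda}-\frac32\mu^k\Big)\ell(Z)\phi\ge\frac{c_1}{8\lambda}\ell(Z)\phi. \tag{3.12}$$

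In the strongly regular case, $\|Z\|_B\le C\ell(Z)$, so $Z\in\mathcal C$. Lemma 3.3 gives $\|w^k\|_B\le C\ell(Z)$ and $\|w^k-u^k\|_B\le C\eta\ell(Z)$. With (3.12), this shows that $w^k\in\mathcal C$.

In the general case, take $v\in\mathcal C$. Write $a\simeq b$ if $|a-b|\le C\eta\|Z\|\|v\|_B$. Decompose $w^k=\hat w-\Psi Z$ and $u^k=\hat u-\Pi Z$, where $\hat w,\hat u$ result from (3.6) with zero initial value. By Lemma 3.3, $\|\hat w\|_B\le C\|Z\|$ and $\|\hat w-\hat u\|_B\le C\eta\|Z\|$. With (2.6) and (2.7), this gives $\tau^{-1}\langle P\hat w,v\rangle\simeq\langle\hat u,v\rangle$.

Since $\|J\|\le1$, we have $\|\Pi Z\|+\|u^k\|\le C\|Z\|$. By (2.2) and (2.6), $|\tau^{-1}\langle P_0y,z\rangle-\langle y,z\rangle|\le C\varepsilon\|y\|\|z\|_B$ for all $y,z$. Combining this with (3.9), (3.11) and Lemma 3.3, we find

$$\begin{aligned}\tau^{-1}\langle P\Psi Z,v\rangle&=\tau^{-1}\langle PZ,\Psi'v\rangle\simeq\langle Z,\Psi'v\rangle\simeq\langle Z,\Pi'v\rangle\\&\simeq\tau^{-1}\langle P_0Z,\Pi'v\rangle=\tau^{-1}\langle P_0\Pi Z,v\rangle\simeq\langle\Pi Z,v\rangle.\end{aligned}$$

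Hence $\tau^{-1}\langle Pw^k,v\rangle\simeq\langle u^k,v\rangle$. Splitting $v=v^+-v^-$ and using (3.10) and (3.12), we conclude that

$$\tau^{-1}\langle Pw^k,v\rangle\ge(c-C\theta-C\eta\Theta)\,\ell(Z)\ell(v)\ge0.$$

Thus $w^k\in\mathcal D$. By (3.10) and (3.11), the same lower bound holds for $\tau^{-1}\langle PZ,v\rangle$, so $Z\in\mathcal D$. ∎

PROOF OF THEOREM 3.1. Fix $\theta$ and $\Theta$ as above. Put

$$w^m=\underline U^*-U^m,\qquad\delta_j=\ell(\underline U^*-V_j)=\sum_{i\ge j}\ell(Z_i).$$

By Lemma 3.5, $w^0=\sum_iZ_i\in\mathcal D$. Since $\mathcal A\underline U^*=\underline U^*$, Theorem 3.2 gives $w^{jk}\in\mathcal D$ for all $j$. The identity

$$U^{(j+1)k}-V_{j+1}=(\mathcal AU^{jk}-\mathcal AV_j)+(\mathcal AV_j-V_{j+1}) \tag{3.13}$$

shows by induction that $U^{jk}-V_j\in\mathcal D$ as well.

Let $Y^m=\tau^{-1}B^{-1}Pw^m$. The cone $\mathcal C$ contains the ball $\|v-\phi\|_B\le\theta/2$. The two inclusions just proved, followed by (3.10) and (3.11), therefore give

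$$\frac\theta2\|Y^{jk}\|_B\le\tau^{-1}\langle Pw^{jk},\phi\rangle\le\tau^{-1}\langle P(\underline U^*-V_j),\phi\rangle\le C\delta_j. \tag{3.14}$$

We now convert (3.14) into a bound for $w^m$. The error satisfies $P\Delta w^m+Bw^m=Q_mw^m$, and so

$$Y^{m+1}=Y^m-\tau^{-1}w^m+\tau^{-1}B^{-1}Q_mw^m.$$

By (2.6), $\|Y^m-\tau^{-1}w^m\|_B^2\le\|Y^m\|_B^2-\tau^{-1}\|w^m\|^2$. Since $\tau$ is large, it follows that

$$\|Y^{m+1}\|_B^2\le(1+C/\tau)\|Y^m\|_B^2-\frac1{2\tau}\|w^m\|^2.$$

Together with (3.14), this yields $\tau^{-1}\sum_{jk\le m<(j+1)k}\|w^m\|^2\le C\delta_j^2$.

On this block, split $w^m$ into $(I-P^{-1}B)^{m-jk}w^{jk}$ and the response to the right-hand sides $Q_mw^m$. By (3.7), the $B$-norm of the first part does not increase, and that of the second is at most $C\delta_j$. Lemma 3.3 with $Q_m=0$ and (3.5) give

$$\|(I-P^{-1}B)^k\|_B\le\mu^k+C\eta\le\frac1{2\lambda}.$$

Since $\delta_{j+1}\ge\delta_j/\lambda$ by (3.10), we obtain $\|w^{(j+1)k}\|_B/\delta_{j+1}\le\frac12\|w^{jk}\|_B/\delta_j+C$. Therefore

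$$\|w^m\|_B\le\big(C+2^{-j}\|w^0\|_B/\delta_0\big)\delta_j,\qquad jk\le m<(j+1)k.$$

By (2.2) and (3.10), $\|w^0\|_B\le Ch^{-1}\delta_0$. In the strongly regular case, $\|w^0\|_B\le C\delta_0$. Finally $\delta_j\le\|\underline U^*-T^j\underline U\|\to0$. This proves (3.1) and the convergence. The statements for $\overline U$ follow on replacing $U$ by $-U$. ∎

REMARK 3.1. The constants do not depend on the stability of $\underline U^*$ or on its distance from other solutions. Suppose that the implicit iteration reaches an error $\delta$ in $j$ steps, whether it converges linearly or not. Then SOR with $\omega=2-C_0h$ reaches an error $C\delta$ in $O(h^{-1}(j+\log h^{-1}))$ sweeps.

REMARK 3.2. The theorem of [3] allows a one-sided Lipschitz condition and more general matrices and multisplittings, so Theorem 3.1 does not contain it. The constant $C_0$ produced by our proof is far too large to guide the practical choice of $\omega$.

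## 4. A COMPARISON WITH THE MONOTONE SEQUENCES

Over-relaxed iterates need not enclose the solutions (Example 5.3). The next theorem shows that exact componentwise bounds are recovered by a mesh-independent number $s$ of implicit steps. These steps are not fed back into the iteration and are needed only when a bound is wanted.

THEOREM 4.1. *Let the hypotheses of Theorem 3.1 hold, with $C_0$ sufficiently large, and let $\underline U$ and $\overline U$ be strongly $\Gamma$-regular. Let $\underline U^m$ and $\overline U^m$ be the sequences (2.3) started from them. Then, componentwise and for all $j\ge0$,*

$$T^{j+s}\underline U\le T^s\underline U^{jk}\le T^s\underline U^{(j+1)k}\le\underline U^*\le\overline U^*\le T^s\overline U^{(j+1)k}\le T^s\overline U^{jk}\le T^{j+s}\overline U. \tag{4.1}$$

PROOF. Write $U\preceq V$ if $V-U\in\mathcal C$. By Lemma 3.5, $\underline U\preceq T\underline U\preceq\mathcal A\underline U$ and $\underline U\preceq\underline U^*$. Theorem 3.2, Lemma 3.5 and (3.13) then give

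$$T^j\underline U\preceq\underline U^{jk}\preceq\underline U^{(j+1)k}\preceq\underline U^*.$$

If $v=V-U\in\mathcal C$, then (2.1) and (3.2) give

$$T^sV-T^sU\ge B^{-s}v^+-(2M)^sB^{-s}v^-\ge(c-C\theta)\ell(v)\phi,$$

with $c,C$ independent of $\theta$. If $\theta$ was chosen small enough, $U\preceq V$ thus implies $T^sU\le T^sV$. This proves the left half of (4.1). The right half is symmetric. ∎

## 5. APPLICATIONS AND COUNTEREXAMPLES

Definition 3.1 holds with $\Gamma$ independent of $h$ in each of the following situations. Let $R=F(\underline U)+G-A\underline U\ge0$, so that $Z_0=B^{-1}R$ and $\ell(Z_0)=\ell(R)/\lambda$. Upper solutions are treated in the same way.

(i) Suppose that, uniformly in $h$, $\|\overline U-\underline U\|$ is bounded and $R$ is bounded away from zero on a fixed ball. Then $\underline U$ is regular, because $Z_0\le\overline U-\underline U$ and $\ell(R)$ is bounded below by Lemma 3.1. If $\|R\|$ is also bounded, then $\underline U$ is strongly regular, because $\|Z_0\|_B\le\|R\|$.

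(ii) For the pure Neumann problem with $n\le3$, every lower solution is regular. Indeed, $\phi$ is constant, and the heat kernel bound in (a) gives $\|B^{-1}R\|\le C|R|_1\int_0^\infty e^{-t}(1+t^{-n/4})\,dt$.

(iii) For an arbitrary lower solution, $T^{s+1}\underline U$ is strongly regular with $\Gamma$ depending only on $n,\Lambda,M$. This follows from the proof of Lemma 3.4. We do not know whether these preliminary steps can always be omitted.

EXAMPLE 5.1. The test problem of [3] is $-\nabla^2u=\pi^2u(1-u)+q$ on the unit square, with zero boundary values and

$$q=2\sin\pi x_2+\pi^2x_1^2(1-x_1)^2\sin^2\pi x_2.$$

The vectors $\underline U=0$ and $\overline U=5/4$ used there are regular by (i). Extend the nonlinearity by constants outside $[0,5/4]$. In our scaling we may take $M=5$, the slopes of $F$ are below $5/2$, and $\lambda\ge9$. So each implicit step multiplies the error by at most $5/6$. By (3.1), SOR with $\omega=2-C_0h$ reaches an error $\delta\le h$ from either side in $O(h^{-1}\log\delta^{-1})$ sweeps.

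EXAMPLE 5.2. Consider the Bratu problem $-\nabla^2u=\sigma\exp(u)$ with zero boundary values and $0<\sigma\le\sigma_0$. Suppose that the discrete system has a solution bounded by $K$, and replace $\exp(u)$ by $\exp(\min\{u,K+1\})$. The lower solution $0$ has a constant residual and is strongly regular. The method started at $0$ therefore converges to the minimal solution, with $C_0$ depending only on $n,\sigma_0,K$. This holds however close a second solution is, and also at a turning point.

EXAMPLE 5.3. The iterates themselves may overshoot. Take the Dirichlet Laplacian with $n=3$, $F=0$ and $G=\mathbf 1+Kh^{-2}\mathbf 1_{\{z\}}$, where $z$ is a mesh point and $K$ is fixed. The Green function of the simple random walk on $\mathbf Z^3$ is less than $1.52$ at the origin [21]. Hence $(A^{-1})_{zz}\le1.52h^2$, and the solution satisfies $U_z^*\le C+1.52K$.

The lower solution $0$ is strongly regular uniformly in $h$, since $\|Z_0\|_B^2\le C(1+K^2h)$ and $\ell(Z_0)\ge c$. But $U_z^1\ge\omega K/(1+Mh^2)$. For $\omega\ge1.6$, large $K$ and small $h$, the first iterate exceeds the solution at $z$, whatever the numbering.

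Finally, the margin in (2.5) cannot be replaced by $o(h)$.

THEOREM 5.1. *Let $0<\gamma<2\sqrt{2L}$ and $r=\omega=2-\gamma h$. There is a pure Neumann system satisfying (1.3), with a nonlinearity independent of $h$ and a uniformly strongly regular lower solution, for which the red-black method started at that lower solution converges to a nonminimal solution for all small $h$.*

PROOF. Take $a_{xy}=1$, $b_x=0$, $G=0$ and $F_x=\psi$, where for a small $\delta>0$

$$\psi(u)=L(1-u)\quad(u\le1+\delta),\qquad\psi(u)=L\min\{u-1-2\delta,\,0\}\quad(u\ge1+\delta).$$

Then $\underline U=0$ and $\overline U=2$ are lower and upper solutions, $Z_0$ is constant, and $\underline U^*=1$.

The iterates are constant on each colour. Let $u_{2m-1}$ and $u_{2m}$ be the red and black values of $U^m$, with $u_{-1}=u_0=0$. Put $v_i=(u_i-u_{i-1})/h$ and $\omega'=\omega/(1+Mh^2)=2-\gamma h+O(h^2)$. Then (2.4) becomes

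$$v_{i+1}=(\omega'-1)v_i+\omega'h\,\psi(u_{i-1}).$$

This is a consistent one-step scheme with step $h$ for the problem $u''+\gamma u'=2\psi(u)$, $u(0)=u'(0)=0$. It therefore converges on bounded time intervals.

Since $\gamma^2<8L$, the solution of this problem reaches $1$ with a positive velocity that does not depend on $\delta$. For small $\delta$ it passes $1+2\delta$ with positive velocity. So for small $h$ there is an $i$ with $u_{i-1}>1+2\delta$ and $v_i>0$. From then on $\psi$ vanishes along the sequence, and the $v_i$ remain positive and decay geometrically. The iterates converge to a constant solution larger than $1+2\delta$. ∎
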